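\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Assumption}[Proposition]{Assumption}
\newtheorem{Definition}[Proposition]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Proposition]{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\W{\mathbb W}
\def\Ec{\mathcal E}\def\Mc{\mathcal M}
\def\hM{h_{\rm M}}\def\UM{U^{\rm M}}\def\Id{{\rm Id}}
\def\step#1{\smallskip\noindent{\bf Step #1.}}

\title{\bf First-order martingale model risk:\\ when can the optimal hedge be held?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sauldubois \& Touzi \cite{ST} identify the optimal buy-and-hold hedge against first-order $p$-Wasserstein model risk, $1<p<\infty$, as the minimizer of a variational problem. We ask whether an investor who holds this minimizer obtains the sensitivity that it promises. We consider nondegenerate two-date martingale models of $d$ assets: the first marginal has a density bounded above and below on a bounded convex domain, and the increments are uniformly elliptic with bounded conditional moments. No continuity is assumed. The answer is positive for all such models and all smooth criteria if and only if $d\le p/(p-1)$. Above this threshold, we construct a model with piecewise constant volatility in which the optimal hedge has infinite model risk at every radius, and no fixed strategy attains the optimal sensitivity. In every dimension, the sensitivity is restored by averaging the optimal hedge over balls of radius $r^a$, where $r$ is the Wasserstein radius and $0<a<p/(p+d)$. Above the threshold, each exponent $a>p/(p+d)$ fails in some nondegenerate model.
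\end{abstract}

\noindent{\bf MSC2020.} 49Q22, 49N60, 91G20.

\smallskip
\noindent{\bf Keywords.} Distributionally robust optimization, model risk hedging, regularity of minimizers.

\section{Introduction}

A hedge against model risk is computed in one model and has to perform in others. Let $\mu$ be a martingale law for the prices $(X_1,X_2)$ of $d$ assets at two dates, and let $g(\mu)$ be the criterion of interest. An investor who holds $h(X_1)$ shares between the two dates adds the payoff $h^\otimes:=h(X_1)\cdot(X_2-X_1)$ to her position. If the true model is only known to be within Wasserstein distance $r$ of $\mu$, her model risk is
$$
R_h(r):=\sup_{\W_p(\mu,\mu')\le r}\big\{g(\mu')+\E^{\mu'}[h^\otimes]\big\}-g(\mu).
$$

\paragraph*{Hedging the first-order model risk.}
Bartl, Drapeau, Ob\l\'oj \& Wiesel \cite{BDOW} showed that the slope at $r=0$ of such a worst case is the $L^{p'}(\mu)$-norm of a gradient, where $p'=p/(p-1)$. For $h\in C^1_b$, this slope is
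$$
\UM(h):=\big\|\partial_x\big(\delta_mg(\mu,\cdot)+h^\otimes\big)\big\|_{L^{p'}(\mu)} .
$$
Sauldubois \& Touzi \cite[Section 3.2]{ST} minimize $\UM$ over a Sobolev completion of $C^1_b$, and interpret the minimizer $\hM$ as the optimal first-order hedge. Under regularity conditions, they prove that $S:=\UM(\hM)$ is the slope at the origin of $\inf_{h\in C^1_b}R_h(r)$. For the adapted Wasserstein distance, we refer to Bartl \& Wiesel \cite{BW} and Jiang \& Ob\l\'oj \cite{JO}, and to Sauldubois \cite{S1} for static hedging at both dates. The second-order adapted martingale expansion of Sauldubois \cite{S2} takes the regularity of the optimal hedge as an assumption.

These results do not evaluate $R_{\hM}$ itself. The issue is that $\UM$ only involves integrals under $\mu$, while a deviation $\mu'$ may send mass to the place where the position is largest. For instance, the Black-Scholes hedge of a forward-start option found in \cite[Section 5]{ST} is logarithmic, and a deviation can exploit its blow-up at zero. In that example, one may blame the degeneracy of the model at zero. We ask what happens when nothing degenerates: {\it does holding $\hM$ give $R_{\hM}(r)=rS+o(r)$?}

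\paragraph*{Our contribution: A threshold on the number of assets.}
We work with the nondegenerate models of Assumption \ref{ass:mu}, whose coefficients are only measurable, and with the smooth criteria of \cite{ST}.
\begin{itemize}
\item If $d\le p'$, the answer is positive. For $p=2$, it is also positive for any number of conditionally uncorrelated assets (Proposition \ref{prop:yes}).
\item If $d>p'$, there is a model in which $R_{\hM}(r)=\infty$ for all $r>0$, although the unhedged position has a finite sensitivity. In this model no fixed strategy has sensitivity $S$. The payoff is quadratic on the support of the model, the volatility matrix takes six values, and the first marginal and the noise can be prescribed (Proposition \ref{prop:no}).
\item In every dimension, the averages of $\hM$ over balls of radius $r^a$ have model risk $rS+o(r)$ if $0<a<p/(p+d)$. If $d>p'$, every $a>p/(p+d)$ gives an infinite sensitivity in some model (Proposition \ref{prop:avg}).
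\end{itemize}

The negative result is in the tradition of De Giorgi's unbounded solution of an elliptic system \cite{DG}; see Leonardi et al.\ \cite{LLPRS} for structure conditions that exclude such examples. De Giorgi's coefficients couple the direction of differentiation with the components of the unknown. They cannot arise here, because the volatility acts on the components of $h$ only, in the same way for every direction of differentiation. We use instead a self-similar chain of high-volatility regions, in which each stage multiplies the position by a fixed factor. The use of stiff inclusions to enforce linear relations is familiar from homogenization, see Camar-Eddine \& Seppecher \cite{CS}.

The positive results rely on classical regularity theory. The passage from local sup estimates to pointwise differentiability is an idea of Bojarski \cite{Bo}. The exponent $p/(p+d)$ is that of the $L^\infty$ transport estimate of Bouchitt\'e, Jimenez \& Rajesh \cite{BJR}, and we combine it with an interpolation argument in the spirit of Loeper \cite{Lo}.

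\paragraph*{Practical aspects.}
For the quadratic distance, the optimal hedge of a nondegenerate model can always be held with one or two assets. With three assets and state-dependent correlations, it can be infinitely worse than no hedge. Our example has a discontinuous volatility with a large ellipticity ratio, so it does not satisfy the continuity assumptions of \cite{ST}. We do not exhibit a failure in a fixed smooth nondegenerate model. However, smoothing the volatility, with fixed ellipticity constants, leaves the model risk at any given radius arbitrarily large (Proposition \ref{prop:smooth}). Averaging the hedge removes the problem at first order, with a window that depends only on $r$, $p$ and $d$.

\section{Notations and Definitions}

Fix $d\ge1$ and $1<p<\infty$, and write $s:=p'$. We denote by $X=(X_1,X_2)$ the canonical variable on $\R^d\times\R^d$, by $Y:=X_2-X_1$ the increment, and by $\E_1$ the expectation given $X_1$ under the reference law $\mu$. The set $\mathcal P_p$ of laws on $\R^d\times\R^d$ with finite $p$-th moment carries the Wasserstein distance $\W_p$ of the Euclidean norm. An {\it $r$-coupling} is a pair $(X,X')$ with $X\sim\mu$ and $\E|X'-X|^p\le r^p$. The laws of such $X'$ form the closed ball of radius $r$ around $\mu$.

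We write $B_\rho(x)$ for the open ball of $\R^d$, $B_\rho:=B_\rho(0)$, $(e_i)$ for the canonical basis, and $\Mc$ for the Hardy-Littlewood maximal operator. For $h:\R^d\to\R^d$ with Jacobian matrix $\nabla h$, we have
$$
\partial_xh^\otimes=\big(\nabla h(X_1)^{\!\top}Y-h(X_1),\ h(X_1)\big).
$$
The average of $h$ over $B_\ell(x)$ is denoted by $h^\ell(x)$.

\begin{Definition}
A strategy is a Borel map $h:\R^d\to\R^d$. Its model risk at radius $r>0$ is
$$
R_h(r):=\sup\big\{g(\mu')+\E^{\mu'}[h^\otimes]:\ \W_p(\mu,\mu')\le r,\ h^\otimes\in L^1(\mu')\big\}-g(\mu).
$$
A version of a map defined a.e.\ on $\Omega\subset\R^d$ is a strategy equal to it a.e.\ on $\Omega$.
\end{Definition}

Finally, $\delta_mg$ denotes the linear functional derivative of $g:\mathcal P_p\to\R$. It is continuous, has $p$-polynomial growth in $x$ locally uniformly in the measure, and satisfies
$$
g(\mu')-g(\mu)=\int_0^1\!\!\int\delta_mg\big(\mu+u(\mu'-\mu),x\big)(\mu'-\mu)(dx)\,du .
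$$

\section{Main Results}

The following two assumptions are in force throughout. The first is the one used in \cite{ST}.

\begin{Assumption}\label{ass:g}
The derivative $\delta_mg$ exists and is $C^1$ in $x$. Its gradient $\partial_x\delta_mg$ is jointly continuous and bounded by $C(1+|x|^{p-1})$, locally uniformly in the measure.
\end{Assumption}

\begin{Assumption}\label{ass:mu}
We have $\E_1[Y]=0$ and, for some $\Lambda\ge1$:

{\rm (i)} $X_1$ takes values in a bounded convex open set $\Omega$, on which it has a density $q$ with $\Lambda^{-1}\le q\le\Lambda$;

{\rm (ii)} a.s., $\E_1|\xi\cdot Y|\ge\Lambda^{-1}|\xi|$ for all $\xi\in\R^d$, and $\E_1|Y|^m$ is essentially bounded for each $m\ge1$.
\end{Assumption}

After a translation, we may assume that $0\in\Omega$. Set $\varphi:=\delta_mg(\mu,\cdot)$. Then
\begin{equation}\label{eq:E}
\Ec(h):=\UM(h)^s=\int_\Omega F(x,h,\nabla h)\,dx,
\end{equation}
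where $F(x,u,M):=q(x)\,\E\big[|\partial_x\varphi(X)+(M^{\!\top}Y-u,u)|^s\,\big|\,X_1=x\big]$. By our assumptions, $1+F$ is bounded above and below by positive multiples of $1+|u|^s+|M|^s$. Thus the completion considered in \cite{ST} is $W^{1,s}(\Omega)$, on which $\Ec$ is continuous, coercive and strictly convex. We denote its unique minimizer by $\hM$, and we set $S:=\UM(\hM)$.

Our first statement shows that $S$ is the infimum of the sensitivities of all fixed strategies, and that only $\hM$ can attain it.

\begin{Proposition}\label{prop:inf}
For $h\in C^1_b$, we have $R_h(r)=r\UM(h)+o(r)$. Every strategy $h$ satisfies $\limsup_{r\to0}R_h(r)/r\ge S$, and equality implies that $h$ is a version of $\hM$.
\end{Proposition}

\subsection{Holding the Optimal Hedge}

\begin{Proposition}\label{prop:yes}
Assume that one of the following conditions holds:

{\rm (a)} $d\le p'$;

{\rm (b)} $p=2$, and $P^{\top}\E_1[YY^{\top}]P$ is a.s.\ diagonal for some constant invertible matrix $P$.

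\noindent Then $\hM$ has a bounded continuous version satisfying $R_{\hM}(r)=rS+o(r)$.
\end{Proposition}

Condition (b) says that a fixed basis of portfolios has conditionally uncorrelated increments.

\subsection{Failure Above the Threshold}

Fix any $\Omega$ and $q$ as in Assumption \ref{ass:mu} (i). Fix also a centered random vector $Z$ in $\R^d$ with invertible covariance and finite moments of all orders, for instance a standard Gaussian vector. We consider the models and the criterion
\begin{equation}\label{eq:model}
X_1\sim q(x)dx,\qquad X_2=X_1+\sigma(X_1)Z,\qquad g(\mu')=\E^{\mu'}[f(X_1)],
\end{equation}
where $Z$ is independent of $X_1$, and $f\in C_c^\infty(\R^d)$ equals $|x|^2$ on $\Omega$. Both assumptions hold if $\sigma$ is Borel and symmetric, with eigenvalues in a compact subset of $(0,\infty)$.

\begin{Proposition}\label{prop:no}
Let $d>p'$ and $0<\gamma<\gamma_*:=d/p'-1$. There is a Borel map $\sigma$, taking six symmetric positive definite values, such that the following holds in the setting \eqref{eq:model}.

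{\rm (i)} There are $c,C>0$ such that, for all small $\ell>0$, we have $|\hM^\ell(x_\ell)|\ge c\,\ell^{-\gamma}$ at some point $x_\ell$ with $|x_\ell|\le C\ell$.

{\rm (ii)} Every version of $\hM$ satisfies $R_{\hM}(r)=\infty$ for all $r>0$.

{\rm (iii)} Every strategy $h$ satisfies $\limsup_{r\to0}R_h(r)/r>S$.
\end{Proposition}

\begin{Remark}
By Proposition \ref{prop:inf}, $\inf_{h\in C^1_b}R_h(r)\le rS+o(r)$. Hence (iii) also shows that no fixed strategy solves the upper hedging problem of \cite{ST} up to $o(r)$. We never use the reverse inequality, which is proved in \cite{ST} under different assumptions.
\end{Remark}

\begin{Proposition}\label{prop:smooth}
Let $d>p'$. There are symmetric $C^\infty$ maps $\sigma_k$, with eigenvalues in a compact subset of $(0,\infty)$ independent of $k$, with the following property. If $h_k$ is any version of the optimal hedge in the model \eqref{eq:model} with volatility $\sigma_k$, then its model risk in that model tends to infinity with $k$, at every fixed radius $r>0$.
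\end{Proposition}

\subsection{Averaging the Optimal Hedge}

We now extend $\hM$ in any way to an element of $W^{1,s}(\R^d)$. Its averages $\hM^\ell$ then belong to $C^1_b$.

\begin{Proposition}\label{prop:avg}
Let $\ell=r^a$ with $a>0$.

{\rm (i)} In any dimension, if $a<p/(p+d)$, then $R_{\hM^\ell}(r)=rS+o(r)$. If $Y$ is bounded, this also holds for $a=p/(p+d)$.

{\rm (ii)} If $d>p'$ and $a>p/(p+d)$, there is a model as in Proposition \ref{prop:no} in which $R_{\hM^\ell}(r)/r\to\infty$ as $r\to0$.
\end{Proposition}

Since $Z$ may be chosen bounded, the exponents that work for all our models with bounded increments are exactly $0<a\le p/(p+d)$ when $d>p'$.

\section{Examples Above the Threshold}

\subsection{The Amplifying Volatility}\label{sec:amp}

Let $d>s$, so that $d\ge2$. The volatility of Proposition \ref{prop:no} depends on an integer $N\ge1$, on $\varepsilon,\tau\in(0,1)$ with $\overline B_\varepsilon\subset\Omega$, and on $K\ge1$. Set
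$$
\delta:=2^{-N-4},\qquad \lambda:=\tfrac12\delta^{-\gamma_*},\qquad \rho_n:=\varepsilon\delta^n,\qquad\mbox{so that}\quad \lambda^s\delta^{d-s}=2^{-s}.
$$
With $\omega:=e_1\cdot x/|x|$, we split the space into the two cones $\Gamma^\pm:=\{\pm\omega>\frac12\}$ and the band $\Gamma^0:=\{|\omega|\le\frac12\}$. For $n\ge0$, {\it stage $n$} is the shell $\{\rho_{n+1}<|x|\le\rho_n\}$, with radial coordinate $t:=|x|/\rho_{n+1}\in(1,2^{N+4}]$. It contains four {\it links}, to each of which we attach a subspace of $\R^d$:
$$
\begin{array}{lll}
\mbox{link}&\mbox{subspace}&\mbox{nodes joined}\\[2pt]\hline\\[-9pt]
L^1_n:=\Gamma^0\cap\{t>2^{N+3}\}& e_1^\perp& O_n^+,\ O_n^-\\[2pt]
L^2_n:=\Gamma^0\cap\{|t-\frac92-3\omega|<\frac12\}\quad& \R e_1& O_n^+,\ O_{n+1}^-\\[2pt]
L^3_n:=\Gamma^-\cap\{4\le t\le5\}& \R(e_1-e_2)& O_n^-,\ O_{n+1}^-\\[2pt]
L^4_n:=\Gamma^+\cap\{4\le t\le5\}& \R(e_1-\lambda e_2)\quad& O_n^+,\ O_{n+1}^+
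\end{array}
$$
The {\it nodes} are the remaining pieces of the two cones:
$$
O_0^\pm:=\Gamma^\pm\cap\Omega\cap\{|x|>5\rho_1\},\qquad
O_n^\pm:=\Gamma^\pm\cap\{5\rho_{n+1}<|x|<4\rho_n\},\quad n\ge1 .
$$
The {\it neck} $\{8<t<2^{N+3}\}$ of a stage meets no link. Let $\Pi(x)$ be the identity on the nodes, the orthogonal projection onto the attached subspace on each link, and zero elsewhere. We define
$$
\sigma(x):=\tau\,\Id+K\,\Pi(x).
$$

To see the mechanism, consider a map $h$ with $\Pi\nabla h=0$. It equals a constant $u_n^\pm$ on each node $O_n^\pm$, and the four links impose
\begin{equation}\label{eq:links}
\begin{aligned}
&(\Id-e_1e_1^{\top})(u_n^+-u_n^-)=0, && e_1\cdot(u_{n+1}^--u_n^+)=0,\\
&(e_1-e_2)\cdot(u_{n+1}^--u_n^-)=0,\qquad && (e_1-\lambda e_2)\cdot(u_{n+1}^+-u_n^+)=0 .
\end{aligned}
\end{equation}
The spread $v_n:=e_1\cdot(u_n^+-u_n^-)$ then satisfies
\begin{equation}\label{eq:gain}
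\begin{aligned}
v_{n+1}&=e_1\cdot(u_{n+1}^+-u_n^+)=\lambda e_2\cdot(u_{n+1}^+-u_n^+)\\
&=\lambda e_2\cdot(u_{n+1}^--u_n^-)=\lambda e_1\cdot(u_{n+1}^--u_n^-)=\lambda v_n .
\end{aligned}
\end{equation}
This corresponds to $K=\infty$. We prove in Section \ref{sec:growth} that the amplification persists through all stages for one finite value of $K$.

\subsection{A Quadratic Payoff at the Second Date}

Let $p=2$ and $g(\mu')=\E^{\mu'}|X_2|^2$. By the martingale property,
$$
\UM(h)^2=\E\big[|\nabla h^{\!\top}Y|^2+|h|^2+|2X_1+h|^2+4|Y|^2\big].
$$
Up to a constant, this is the functional of the criterion in \eqref{eq:model}, evaluated at $-h$. The two optimal hedges are therefore opposite. By Proposition \ref{prop:no} (i) and Lemma \ref{lem:infinite} below, there is a model with three assets, uniform first marginal and Gaussian transitions in which the optimal hedge of $|X_2|^2$ has infinite model risk at every radius. In the same model, the adapted Wasserstein hedge of \cite{ST} is simply $-X_1$.

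\section{Proofs}

\subsection{Strategies with finite sensitivity}

We first recall the linearization used in \cite[Section 6]{ST}. Uniformly over $r$-couplings, with $\mu'$ the law of $X'$,
\begin{equation}\label{eq:lin}
g(\mu')-g(\mu)=\E[\partial_x\varphi(X)\cdot(X'-X)]+o(r).
\end{equation}
Indeed, the left side is the integral over $(u,t)\in[0,1]^2$ of
$$
\E\big[\partial_x\delta_mg\big(\mu+u(\mu'-\mu),X+t(X'-X)\big)\cdot(X'-X)\big].
$$
The first factor tends to $\partial_x\varphi(X)$ in $L^s$ as $r\to0$, by continuity and uniform integrability.

\begin{Lemma}\label{lem:infinite}
If a strategy $h$ is unbounded on a bounded set, then $R_h(r)=\infty$ for all $r>0$.
\end{Lemma}

\begin{proof}
As $R_h$ is nondecreasing, we may take $r$ so small that $g$ is bounded on the ball. Choose a finitely supported $\nu$ with $\W_p(\mu,\nu)\le r/2$, and a bounded sequence $(y_n)$ with $|h(y_n)|\to\infty$. Set $x^n:=(y_n,y_n+h(y_n)/|h(y_n)|)$. For some $t>0$ independent of $n$, the laws $(1-t)\nu+t\delta_{x^n}$ lie in the ball. Under these laws, $h^\otimes$ has mean $(1-t)\nu(h^\otimes)+t|h(y_n)|\to\infty$.
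\end{proof}

\begin{Lemma}\label{lem:nec}
If a strategy $h$ satisfies $\limsup_{r\to0}R_h(r)/r<\infty$, then $h\in W^{1,s}(\Omega)$ and $\liminf_{r\to0}R_h(r)/r\ge\UM(h)$.
\end{Lemma}

\begin{proof}
By Lemma \ref{lem:infinite}, $h$ is locally bounded, so $\E^\mu[h^\otimes]=0$. By \eqref{eq:lin}, we have $\E[h^\otimes(X')-h^\otimes(X)]\le Cr$ for all small $r$ and all $r$-couplings with $X'-X$ bounded.

Let $A\subset\Omega$ be Borel. Take $X':=X+t(e_i,e_i)\mathbf 1_D$, where $D$ is the event that $X_1\in A$ and $Y\cdot(h(X_1+te_i)-h(X_1))>0$. Since $\E_1(\xi\cdot Y)^+\ge|\xi|/(2\Lambda)$, we obtain
$$
\int_A\frac{|h(x+te_i)-h(x)|}{t}\,dx\le C|A|^{1/p}\qquad\mbox{for all small }t>0.
$$
The difference quotients are thus uniformly integrable, and $h\in W^{1,1}(\Omega)$ by the Dunford-Pettis theorem.

Next, let $T=T(X)$ take finitely many values and vanish when $X_1$ is near $\partial\Omega$. The difference quotients and the translates of $h$ converge in $L^1_{\rm loc}(\Omega)$, and $q\,\E_1[1+|Y|]$ is bounded. Hence $t^{-1}\E[h^\otimes(X+tT)-h^\otimes(X)]\to\E[\partial_xh^\otimes\cdot T]$. With \eqref{eq:lin}, this gives
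$$
\E[\partial_x(\varphi+h^\otimes)\cdot T]\le\|T\|_{L^p(\mu)}\,\liminf_{r\to0}R_h(r)/r .
$$
By duality, $\UM(h)$ is at most this lower limit. It is therefore finite, and $h\in W^{1,s}(\Omega)$ by the lower bound on $F$.
\end{proof}

\begin{Lemma}\label{lem:suf}
Let $h$ be a bounded continuous strategy in $W^{1,s}(\Omega)$. Assume that, for some $k\in L^s(\Omega)$,
\begin{equation}\label{eq:point}
|h(y)-h(x)|\le k(x)|y-x|\qquad\mbox{for a.e.\ $x\in\Omega$ and all $y\in\R^d$}.
\end{equation}
Then $R_h(r)=r\UM(h)+o(r)$.
\end{Lemma}

\begin{proof}
With $Y':=X_2'-X_1'$, we have
\begin{equation}\label{eq:split}
h^\otimes(X')-h^\otimes(X)=\big(h(X_1')-h(X_1)\big)\cdot Y+h(X_1')\cdot(Y'-Y).
\end{equation}
Its absolute value is at most $H|X'-X|$, where $H:=k(X_1)|Y|+\sqrt2\|h\|_\infty\in L^s(\mu)$. By Stepanov's theorem, $h$ is differentiable a.e.\ in $\Omega$, and its differential is its weak gradient. Therefore
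$$
H_\eta(x):=\sup_{0<|x'-x|\le\eta}\frac{|h^\otimes(x')-h^\otimes(x)-\partial_xh^\otimes(x)\cdot(x'-x)|}{|x'-x|}\le 2H(x)
$$
tends to zero in $L^s(\mu)$ as $\eta\to0$. For any $r$-coupling, H\"older's inequality yields
$$
\E\big|h^\otimes(X')-h^\otimes(X)-\partial_xh^\otimes(X)\cdot(X'-X)\big|
\le r\|H_\eta\|_{L^s}+2r\|H\mathbf 1_{\{|X'-X|>\eta\}}\|_{L^s}.
$$
As $\P(|X'-X|>\eta)\le(r/\eta)^p$, the left side is $o(r)$ uniformly. With \eqref{eq:lin}, we get $R_h(r)\le r\UM(h)+o(r)$. Lemma \ref{lem:nec} gives the reverse inequality.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:inf}]
The first claim is Lemma \ref{lem:suf} with $k$ constant. The second follows from Lemma \ref{lem:nec} and the uniqueness of $\hM$.
\end{proof}

\subsection{The sensitivity of the optimal hedge}

We use two classical regularity results.

\smallskip
\noindent{\bf (R1)} (Giaquinta \& Giusti \cite{GG}; \cite[Chapter 6]{Gi}.) Let $F$ be a Carath\'eodory integrand with $c|M|^s-C\le F(x,u,M)\le C(1+|u|^s+|M|^s)$. Then each vector-valued local minimizer in $W^{1,s}$ is locally in $W^{1,m}$ for some $m>s$.

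\smallskip
\noindent{\bf (R2)} (Stampacchia \cite{St}; \cite[Theorems 8.17 and 8.22]{GT}.) Let $w\in W^{1,2}$ be a scalar weak solution of $-{\rm div}(a\nabla w+b)=f_0$, with $a$ measurable, bounded and uniformly elliptic, and $b$ bounded. If $f_0\in L^m$, $m\ge2$, then $w\in L^{\bar m}_{\rm loc}$ for all $\bar m\in[m,\infty]$ with $1/m-1/\bar m<2/d$. If $f_0$ is bounded, then $w$ is continuous and, for all $t>1$, all $c\in\R$ and all balls $B_{2\rho}(x)$ in the domain,
$$
\sup_{B_\rho(x)}|w-c|\le C_t\Big[\Big(\rho^{-d}\int_{B_{2\rho}(x)}|w-c|^t\Big)^{1/t}+\rho\|b\|_\infty+\rho^2\|f_0\|_\infty\Big].
$$

Both results apply up to $\partial\Omega$ in our problem, where the boundary values are free. Indeed, flatten the boundary locally by a bi-Lipschitz map and reflect evenly. This produces an interior minimizer, or an interior solution, of a problem of the same type.

\begin{proof}[\bf Proof of Proposition \ref{prop:yes}]
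By Lemma \ref{lem:suf}, it suffices to find a bounded continuous version $h$ of $\hM$ satisfying \eqref{eq:point}.

\step1 Assume (a). Then $\hM\in W^{1,m}(\Omega)$ for some $m>d$ with $m\ge s$: take $m=s$ if $d<s$, and use (R1) if $d=s$. Let $h$ be the bounded continuous representative of an extension in $W^{1,m}(\R^d)$, and let $d<t<m$. Morrey's inequality on the balls centered at $x$ gives \eqref{eq:point} with $k=C(\Mc|\nabla h|^t)^{1/t}$. By the maximal theorem, $k\in L^m(\Omega)\subset L^s(\Omega)$.

\step2 Assume (b), and let $\Sigma:=\E_1[YY^\top]$. Since $\E_1[Y]=0$, the first-order condition for \eqref{eq:E} reads
$$
\int_\Omega q\Big[\sum_i\partial_i\psi\cdot(\Sigma\,\partial_i\hM+\beta_i)+\psi\cdot(2\hM+\beta_0)\Big]dx=0,\qquad\psi\in W^{1,2}(\Omega),
$$
where $\beta_i:=\E_1[Y(\partial_{x_1}\varphi)_i]$ and $\beta_0:=\E_1[(\partial_{x_2}-\partial_{x_1})\varphi]$ are bounded. Write $\hM=Pw$ and replace $\psi$ by $P\psi$. Each component of $w$ then solves a scalar equation as in (R2), with natural boundary condition and $|f_0|\le C(1+|w|)$. Finitely many applications of the first part of (R2) show that $w$ is bounded. By the second part and Poincar\'e's inequality, $\hM$ is continuous on $\overline\Omega$ and satisfies \eqref{eq:point} for $y\in\overline\Omega$, with
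$$
k=C+C\big(\Mc(|\nabla\hM|^{3/2}\mathbf 1_\Omega)\big)^{2/3}\in L^2(\Omega).
$$
We obtain $h$ by composing $\hM$ with the projection onto $\overline\Omega$, which is $1$-Lipschitz.
\end{proof}

\subsection{Growth of the hedge under the amplifying volatility}\label{sec:growth}

We use the notations of Section \ref{sec:amp}, with $N$ so large that $\lambda\ge2$. Constants denoted by $C_0$ depend only on $d,p,\Omega,q$ and the law of $Z$. Constants denoted by $C_1$ may also depend on $N$. Neither depends on $\varepsilon$, $\tau$, $K$ or the stage. In the setting \eqref{eq:model},
$$
F(x,u,M)=q(x)\,\E\Big[\big(|2x-u+(\sigma(x) M)^{\!\top}Z|^2+|u|^2\big)^{s/2}\Big].
$$
As $Z$ has an invertible covariance, it follows that
\begin{equation}\label{eq:equiv}
C_0^{-1}\,\mathsf e(h)\le1+F(x,h,\nabla h)\le C_0\,\mathsf e(h),\qquad\mbox{where}\quad \mathsf e(h):=1+|h|^s+|\sigma\nabla h|^s .
\end{equation}
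We first construct competitors whose energy does not depend on $K$. Let $\zeta(\omega):=\min\{1,(\omega+\frac12)^+\}$.

\begin{Lemma}\label{lem:ext}
Let $n\ge0$, $w^\pm\in\R^d$ and $\Delta:=w^+-w^-$. There is $w\in W^{1,s}(\Omega)$ such that $w=w^-+\zeta(\omega)\Delta$ outside $B_{8\rho_{n+1}}$, $\Pi\nabla w=0$ a.e.\ in $B_{8\rho_{n+1}}$, and
$$
\int_{B_{\rho_n}}\big(|\nabla w|^s+\rho_n^{-s}|w-w^-|^s\big)\,dx\le C_1\rho_n^{d-s}|\Delta|^s .
$$
\end{Lemma}

\begin{proof}
Start from $w_n^\pm:=w^\pm$. For $j\ge n$, set $\Delta_j:=w_j^+-w_j^-$ and
$$
w_{j+1}^-:=w_j^-+(e_1\cdot\Delta_j)(e_1+e_2),\qquad
w_{j+1}^+:=w_{j+1}^-+\lambda\big((e_1-e_2)\cdot\Delta_j\big)e_1 .
$$
These values satisfy the relations \eqref{eq:links} of the links $L^2_j$, $L^3_j$, $L^4_j$ and $L^1_{j+1}$ for all $j\ge n$. Moreover, $|w_j^\pm-w^-|\le C_1\lambda^{j-n}|\Delta|$.

In stage $j\ge n$, we define $w$ as a function of $(t,\omega)$. For $t\ge8$, set $w:=w_j^-+\zeta(\omega)\Delta_j$. The same formula in stage $j+1$ prescribes $w$ at $t=1$. For $1<t<8$, let $w$ take the above values on the nodes. On the links, interpolate between the two node values, affinely in $\omega$ on $L^2_j$ and affinely in $t$ on $L^3_j$ and $L^4_j$. This defines a continuous piecewise affine map on a fixed polygonal subset of $[1,8]\times[-1,1]$. We extend it to this rectangle with Lipschitz constant $C_1\lambda^{j-n}|\Delta|$.

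Then $\Pi\nabla w=0$ in $B_{8\rho_{n+1}}$. The contribution of stage $j$ to the integral is at most $C_1\lambda^{s(j-n)}\rho_j^{d-s}|\Delta|^s=C_12^{-s(j-n)}\rho_n^{d-s}|\Delta|^s$, which is summable. Finally, the origin is removable for $W^{1,s}$ because $d\ge2$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:no}]
Write $h:=\hM$. Let $u_n^\pm$ be the average of $h$ over the ball $B_{\rho_n/8}(\pm\frac34\rho_ne_1)\subset O_n^\pm$, and set
$$
v_n:=e_1\cdot(u_n^+-u_n^-),\quad m_n:=\rho_n^{d-s}|v_n|^s,\quad
E_n:=\int_{B_{\rho_n}}\mathsf e(h),\quad \eta_n:=K^{-1}(\rho_n^{s-d}E_n)^{1/s}.
$$
We will propagate the inequality $E_n\le Qm_n$ from each stage to the next.

\step1 We show that
\begin{equation}\label{eq:step1}
|v_{n+1}-\lambda v_n|\le C_1\eta_n\qquad\mbox{and}\qquad|u_n^+-u_n^-|\le|v_n|+C_1\eta_n .
\end{equation}
Consider one of the links $L_n^1,\dots,L_n^4,L_{n+1}^1$, and a unit vector $\xi$ in its subspace. Let $V$ be the interior of the union of this link and its two nodes, intersected with $B_{\rho_n}$. It is the dilation by $\rho_n$ of a connected open set depending only on $N$. On $V$, we have $\sigma\xi=(\tau+K)\xi$, so $K|\nabla(\xi\cdot h)|\le|\sigma\nabla h|$. By Poincar\'e's inequality along a chain of balls, the averages of $\xi\cdot h$ attached to the two nodes differ by at most $C_1\eta_n$. Hence the relations \eqref{eq:links} of these five links hold up to errors $C_1\eta_n$. The computation \eqref{eq:gain} now gives \eqref{eq:step1}.

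\step2 We show that
\begin{equation}\label{eq:step2}
E_{n+1}\le\Big(\frac{C_0}{N}+\frac{C_1}{K^s}\Big)E_n+C_1m_n .
\end{equation}
We use De Giorgi's slicing argument. The neck of stage $n$ consists of $N$ dyadic shells, so one of them, $A=\{\rho<|x|<2\rho\}$, satisfies $\int_A\mathsf e(h)\le E_n/N$. Let $w^\pm$ be the average of $h$ over $A\cap\Gamma^\pm$. Poincar\'e's inequality on the truncated cone $O_n^\pm\cap B_{\rho_n}$ gives $|w^\pm-u_n^\pm|\le C_1\eta_n$. By \eqref{eq:step1}, the difference $\Delta:=w^+-w^-$ therefore satisfies
\begin{equation}\label{eq:Delta}
\rho_n^{d-s}|\Delta|^s\le C_1(m_n+K^{-s}E_n).
\end{equation}
Let $w$ be given by Lemma \ref{lem:ext}. As the neck meets no link, $\sigma\nabla w=\tau\nabla w$ in $B_{2\rho}$. Hence
\begin{equation}\label{eq:ew}
\int_{B_{2\rho}}\mathsf e(w)\le C_0\rho^d(1+|w^-|^s)+C_1\rho_n^{d-s}|\Delta|^s\le C_0\int_A\mathsf e(h)+C_1\rho_n^{d-s}|\Delta|^s .
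\end{equation}
We also have
\begin{equation}\label{eq:cut}
\rho^{-s}\int_A|\sigma(h-w)|^s\le C_0\int_A|\sigma\nabla h|^s .
\end{equation}
Indeed, on $A\cap\Gamma^\pm$ we have $\sigma=(\tau+K)\Id$ and $w=w^\pm$, and we apply Poincar\'e's inequality on this set. On $A\cap\Gamma^0$, we have $\sigma=\tau\Id$ and $w$ is a convex combination of $w^+$ and $w^-$. There we apply Poincar\'e's inequality on $A$, together with $\tau|\nabla h|\le|\sigma\nabla h|$. The shapes of these sets do not depend on $N$.

Let $\chi$ be a cutoff with values in $[0,1]$, equal to $0$ in $B_\rho$ and to $1$ outside $B_{2\rho}$, with $|\nabla\chi|\le1/\rho$. The map $\tilde h:=\chi h+(1-\chi)w$ equals $h$ outside $B_{2\rho}$. By the minimality of $h$ and \eqref{eq:equiv},
$$
E_{n+1}\le\int_{B_{2\rho}}\mathsf e(h)\le C_0\int_{B_{2\rho}}\mathsf e(\tilde h)
\le C_0\Big(\int_{B_{2\rho}}\mathsf e(w)+\int_A\mathsf e(h)+\rho^{-s}\int_A|\sigma(h-w)|^s\Big).
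$$
Inserting \eqref{eq:Delta}, \eqref{eq:ew} and \eqref{eq:cut} gives \eqref{eq:step2}. With $C_0$ the constant in \eqref{eq:step2}, we now fix $N$ so large that
\begin{equation}\label{eq:N}
4^sC_0/N\le\tfrac13\qquad\mbox{and}\qquad\lambda/2=\tfrac14\delta^{-\gamma_*}\ge\delta^{-\gamma}.
\end{equation}

\step3 We choose $\varepsilon$ and $\tau$ so that
\begin{equation}\label{eq:step3}
\sup_{K\ge1}E_0<\infty\qquad\mbox{and}\qquad\liminf_{K\to\infty}|v_0|>0 .
\end{equation}
Note that $F(x,u,0)=q(x)(2|u-x|^2+2|x|^2)^{s/2}$, and that $F(x,u,M)\ge F(x,u,0)$ by Jensen's inequality. Define $c_*:=\int_\Omega F(x,x,0)\,dx$ and
$$
j(x,u):=F(x,u,0)-F(x,x,0)\ge0,\qquad J_\varepsilon^\pm(u):=\int_{(\Gamma^\pm\cap\Omega)\setminus B_\varepsilon}j(x,u)\,dx .
$$
The functions $J_\varepsilon^\pm$ are strictly convex and coercive, and increase to $J_0^\pm$ as $\varepsilon\downarrow0$. Let $(w^+,w^-)$ be the unique minimizer of $J_0^+(w^+)+J_0^-(w^-)$ subject to $w^+-w^-\in\R e_1$, and let $J_*$ be the minimum. Varying $w^\pm$ in the direction $e_1$ shows that $e_1\cdot w^\pm$ is a weighted mean of $e_1\cdot x$ over $\Gamma^\pm\cap\Omega$. Thus $e_1\cdot w^-<0<e_1\cdot w^+$, and $\min(J_0^++J_0^-)=J_*+3\beta$ for some $\beta>0$. By Dini's theorem, for all small $\varepsilon$,
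\begin{equation}\label{eq:gap}
\min_u\big(J_\varepsilon^+(u)+J_\varepsilon^-(u)\big)\ge J_*+2\beta .
\end{equation}

Let $w$ be given by Lemma \ref{lem:ext} for $n=0$ and these $w^\pm$. As $w^+-w^-\in\R e_1$, we have $\Pi\nabla w=0$ on $L_0^1$ too, hence on all of $\Omega$. Moreover, $\int_{B_\varepsilon}j(x,w)\le C_1\varepsilon^d$. Fix $\varepsilon$ so that this is at most $\beta/3$ and \eqref{eq:gap} holds. On $(\Gamma^0\cap\Omega)\setminus\overline B_\varepsilon$ we have $\Pi=0$. By adding to $w$ a smooth map compactly supported in the interior of this set, we can make it as close as we wish to $x\mapsto x$ in $L^s$ there. We obtain $\bar w$ with $\Pi\nabla\bar w=0$ and $\int_\Omega j(x,\bar w)\le J_*+2\beta/3$.

The energy $\Ec(\bar w)$ does not depend on $K$, and tends to $c_*+\int_\Omega j(x,\bar w)$ as $\tau\to0$. We can therefore fix $\tau$ so that
\begin{equation}\label{eq:upper}
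c_*+\int_\Omega j(x,h)\le\Ec(h)\le\Ec(\bar w)\le c_*+J_*+\beta\qquad\mbox{for all }K\ge1 .
\end{equation}
By \eqref{eq:equiv}, $\int_\Omega\mathsf e(h)$ is bounded in $K$, which is the first part of \eqref{eq:step3}.

Suppose that $v_0\to0$ along a sequence $K\to\infty$. A subsequence of the minimizers converges weakly in $W^{1,s}(\Omega)$, and strongly in $L^s$, to some $h_\infty$ with $\Pi\nabla h_\infty=0$. This limit is constant on each of the connected sets $O_0^\pm$, and the two constants agree by \eqref{eq:step1}. Then \eqref{eq:gap} gives $\int_\Omega j(x,h_\infty)\ge J_*+2\beta$, which contradicts \eqref{eq:upper}.

\step4 We conclude by induction. Let $C_1$ be valid in \eqref{eq:step1} and \eqref{eq:step2}. By \eqref{eq:step3}, there is $Q\ge3\cdot4^sC_1$ such that $E_0\le Qm_0$ for all large $K$; in particular $v_0\ne0$. Take such a $K$ with
$$
C_1Q^{1/s}/K\le\tfrac14\qquad\mbox{and}\qquad4^sC_1/K^s\le\tfrac13 .
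$$
Assume that $E_n\le Qm_n$. Then $C_1\eta_n\le|v_n|/4$, and \eqref{eq:step1} gives $|v_{n+1}|\ge\frac\lambda2|v_n|$, that is, $m_n\le4^sm_{n+1}$. By \eqref{eq:step2} and \eqref{eq:N},
$$
E_{n+1}\le\Big(\frac{C_0Q}N+\frac{C_1Q}{K^s}+C_1\Big)4^sm_{n+1}\le Qm_{n+1}.
$$
Hence $E_n\le Qm_n$ and $|v_n|\ge\delta^{-\gamma n}|v_0|$ for all $n$.

Now let $\rho_{n+1}/8<\ell\le\rho_n/8$. By Poincar\'e's inequality, $|h^\ell(\pm\frac34\rho_ne_1)-u_n^\pm|\le C_1\eta_n$, and we may assume that $C_1$ was chosen to cover this estimate as well. The error is then at most $|v_n|/4$. So $|h^\ell|\ge|v_n|/4\ge c\,\ell^{-\gamma}$ at one of the two points $\pm\frac34\rho_ne_1$, which proves (i).

In particular, $\hM$ is not essentially bounded on $\Omega$, and (ii) follows from Lemma \ref{lem:infinite}. Finally, (iii) follows from (ii) and Proposition \ref{prop:inf}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:smooth}]
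Extend the above $\sigma$ by $\tau\Id$ outside $\Omega$, and let $\sigma_k$ be mollifications converging to it a.e. Their eigenvalues lie in $[\tau,\tau+K]$. Let $\mu^k$ and $\Ec_k$ be the corresponding models and functionals. The minimizers $h_k$ are bounded in $W^{1,s}(\Omega)$. If $\bar h$ is the weak limit of a subsequence, then $\sigma_k\nabla h_k$ converges weakly to $\sigma\nabla\bar h$ in $L^s$ along it. By convexity and dominated convergence,
$$
\Ec(\bar h)\le\liminf_k\Ec_k(h_k)\le\lim_k\Ec_k(\hM)=\Ec(\hM).
$$
Thus $h_k\to\hM$ in $L^s$, and $\sup_\Omega|h_k|\to\infty$.

If $h_k$ is unbounded on $\Omega$, its model risk is infinite by Lemma \ref{lem:infinite}. Otherwise $\E^{\mu^k}[h_k^\otimes]=0$, and we repeat the proof of that lemma with $\nu=\mu^k$. The weight $t>0$ can be chosen independently of $k$, since the $p$-th moments of $\mu^k$ are bounded. The model risk is then at least $t\sup_\Omega|h_k|-2\|f\|_\infty$.
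\end{proof}

\subsection{The sensitivity of the averaged hedge}

\begin{proof}[\bf Proof of Proposition \ref{prop:avg}]
We prove (i) in the first two steps and (ii) in the third.

\step1 Under the conditions of (i), we show that for all $r\le1$, all $r$-couplings and all $k\in W^{1,s}(\R^d)$,
\begin{equation}\label{eq:key}
\big|\E[(k^\ell)^\otimes(X')]\big|\le Cr\|k\|_{W^{1,s}(\R^d)} .
\end{equation}
Set $X_1^t:=X_1+t(X_1'-X_1)$ for $t\in[0,1]$, and $D:=\{|X'-X|>\ell\}$. Then $\P(D)\le r^{p(1-a)}$. By H\"older's inequality, $\E[(1+|Y|^s)\mathbf 1_D]\le C_\theta\P(D)^\theta$ for every $\theta\in(0,1)$, and also for $\theta=1$ if $Y$ is bounded. The choice $\theta=ad/(p(1-a))$ is thus allowed, and gives the bound $C\ell^d$. Outside $D$, the condition $X_1^t\in B_\ell(y)$ implies $X_1\in B_{2\ell}(y)$. By Assumption \ref{ass:mu}, it follows that
$$
\E\big[(1+|Y|^s)\mathbf 1_{\{X_1^t\in B_\ell(y)\}}\big]\le C\ell^d\qquad\mbox{for all }y\in\R^d,\ t\in[0,1].
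$$
By Jensen's inequality and Fubini's theorem, this yields
$$
\E\big[|Y|^s|\nabla k^\ell(X_1^t)|^s\big]+\E\big[|k^\ell(X_1')|^s\big]\le C\|k\|^s_{W^{1,s}(\R^d)}.
$$
We now apply \eqref{eq:split} to $k^\ell$, and write $k^\ell(X_1')-k^\ell(X_1)=\int_0^1\nabla k^\ell(X_1^t)(X_1'-X_1)\,dt$. As $\E[(k^\ell)^\otimes(X)]=0$, H\"older's inequality gives \eqref{eq:key}.

\step2 Let $\psi\in C_c^\infty(\R^d,\R^d)$. We apply \eqref{eq:key} to $\hM-\psi$, and \eqref{eq:split} to $\psi^\ell-\psi$. This gives
$$
|R_{\hM^\ell}(r)-R_\psi(r)|\le Cr\|\hM-\psi\|_{W^{1,s}(\R^d)}+Cr\|\psi^\ell-\psi\|_{C^1_b}.
$$
The last term is $o(r)$, and $R_\psi(r)=r\UM(\psi)+o(r)$ by Proposition \ref{prop:inf}. We divide by $r$, let $r\to0$, and then let $\psi\to\hM$ in $W^{1,s}(\R^d)$. This proves (i).

\step3 Let $a>a_*:=p/(p+d)$. Choose $\gamma<\gamma_*$ with $a\gamma>a_*\gamma_*$, and take the model and the points $x_\ell$ of Proposition \ref{prop:no}. Set $\rho:=c_0r^{a_*}$, so that $|x_\ell|\le\rho$ for small $r$. Define
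$$
D:=\{|X_1|<\rho,\ \hM^\ell(x_\ell)\cdot Y>0\},\qquad X':=X+(x_\ell-X_1,x_\ell-X_1)\mathbf 1_D .
$$
Since $\E|X'-X|^p\le C\rho^{p+d}$, this is an $r$-coupling if $c_0$ is small enough. It leaves the increment unchanged, so Assumption \ref{ass:mu} gives
$$
\E\big[(\hM^\ell)^\otimes(X')\big]\ge c\rho^d|\hM^\ell(x_\ell)|-C\int_{B_\rho}|\hM^\ell| .
$$
By Sobolev's inequality, the maps $\hM^\ell$ are bounded in $L^{ds/(d-s)}$. The last integral is therefore at most $C\rho^{1+d/p}\le Cr$. The criterion changes by $O(r)$, and $\rho^d/r$ is a constant multiple of $r^{a_*\gamma_*}$. Hence
$$
R_{\hM^\ell}(r)/r\ge c\,r^{a_*\gamma_*-a\gamma}-C\longrightarrow\infty ,
$$
which proves (ii).
\end{proof}

\end{document}
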